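\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}_{\mu,L}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\argmin}{argmin}
\allowdisplaybreaks

\title{Loss of unique ergodicity in stochastic inertial dynamics\\ with a Tikhonov regularization term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an infinite-dimensional separable Hilbert space, we ask whether a Tikhonov term makes a noisy inertial gradient system forget its initial state. For a constant regularization parameter, the system is the heavy ball equation with friction $\gamma$ for a $\mu$-strongly convex function with $L$-Lipschitz gradient, driven by additive Hilbert--Schmidt noise. For every given nonzero noise, we prove that the invariant measure is unique for all such functions if and only if $\gamma\geq\sqrt L-\sqrt\mu$. Below this threshold, a suitable function has a continuum of ergodic invariant measures, all of full support if the noise is nondegenerate. At the threshold, the laws still converge, with rate $\mathcal O(t^{-1/2})$ in Wasserstein distance. For the vanishing parameter $t^{-r}$, $0<r<2$, we construct a convex function and a polynomially decaying diffusion, square-integrable if $r>1$, for which two suitably started solutions converge to different minimizers with probability close to one.
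\end{abstract}

\section{Introduction}

Let $\HH$ be a separable real Hilbert space and let $f:\HH\to\R$ be convex with Lipschitz continuous gradient. Suppose that the problem
\begin{align*}
\inf_{x\in\HH}f(x)
\end{align*}
has a solution. Schindler~\cite{schindler} approaches it through the system
\begin{align}\label{eq:trigs}\tag{S-TRIGS}
\begin{cases}
dX(t)=Y(t)dt\\
dY(t)=\big(-\delta\sqrt{\varepsilon(t)}Y(t)-\nabla f(X(t))-\varepsilon(t)X(t)\big)dt+\sigma_X(t)dW(t),
\end{cases}
\end{align}
where $\delta>0$, $W$ is a cylindrical Brownian motion and $\sigma_X(t)$ is a Hilbert--Schmidt operator. This is the noisy counterpart of the dynamics in~\cite{abcr,al}. The Tikhonov term $\varepsilon(t)X(t)$ serves to make the outcome independent of the starting point. For $\varepsilon(t)=t^{-r}$, $0<r<2$, almost sure convergence to the minimizer of least norm is obtained in~\cite{schindler}, provided that $\sigma_X$ is square-integrable against a stretched exponential weight.

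We ask whether this independence is due to the Tikhonov term alone, or also to the smallness of the noise. For the first-order equation
\begin{align*}
dX(t)=-\big(\nabla f(X(t))+\varepsilon(t)X(t)\big)dt+\sigma_X(t)dW(t),
\end{align*}
a special case of the one in~\cite{mfa}, the Tikhonov term suffices. By monotonicity, the distance between two solutions shrinks at least by the factor $\exp(-\int\varepsilon)$, whatever the additive noise. With inertia, the most favourable case is that of constant $\varepsilon>0$ and $\sigma_X=\sigma$. Then~\eqref{eq:trigs} is the stochastic heavy ball equation
\begin{align}\label{eq:shb}\tag{SHB}
\begin{cases}
dX(t)=Y(t)dt\\
dY(t)=\big(-\gamma Y(t)-\nabla\varphi(X(t))\big)dt+\sigma dW(t)
\end{cases}
\end{align}
for a strongly convex function $\varphi$, whose noiseless version converges exponentially fast for every $\gamma>0$. Write $\FF$ for the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Our main result, given in Theorems~\ref{thm:unique} and~\ref{thm:main}, is that for $\dim\HH=\infty$ and \emph{every} Hilbert--Schmidt operator $\sigma\neq0$,
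\begin{align*}
\text{\eqref{eq:shb} has a unique invariant measure for all }\varphi\in\FF
\quad\Longleftrightarrow\quad \gamma\geq\sqrt L-\sqrt\mu .
\end{align*}
Below the threshold, we construct a function, depending on $\gamma$ and $\sigma$, that has a continuum of ergodic invariant measures. If $\sigma$ has dense range, the process can reach every open set from every point and all these measures have full support. Even so, the long-time averages depend on the initial state. For Polyak's friction $\gamma=2\sqrt\mu$~\cite{polyak}, this can happen exactly when $L>9\mu$. For~\eqref{eq:trigs} with $L$-Lipschitz $\nabla f$, it can happen exactly when $\varepsilon<L/(\delta(\delta+2))$. In Section~\ref{sec:vanishing}, we return to $\varepsilon(t)=t^{-r}$ and give an example in which the minimizer that is selected depends on the initial state.

In finite dimension, \eqref{eq:shb} with a smooth potential and invertible $\sigma$ has a unique invariant measure for every friction~\cite{msh}. If $\sigma$ is a multiple of the identity, one obtains the kinetic Langevin equation, which for $\gamma$ of order $\sqrt\mu$ relaxes at a dimension-free rate of order $\sqrt\mu$~\cite{clw,lu}. Our result shows that no Hilbert--Schmidt noise in infinite dimension has a comparable property, even qualitatively. The closest positive result is due to Monmarch\'e~\cite[Proposition 4]{monmarche}: if $\gamma>\sqrt L-\sqrt\mu$, two solutions in $\R^d$ with the same noise contract exponentially, for any $\sigma$. Failure of contraction does not decide uniqueness, as the Langevin equation shows. What is new here is the case of equality and the whole range below the threshold. For discretizations of~\eqref{eq:shb}, Bou-Rabee~\cite{bourabee} obtains metastability from stable cycles of the noiseless recursion. No such cycles exist in continuous time.

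Several invariant measures are known to occur in infinite dimension when the drift does not dissipate in all directions~\cite{ffrs}. They also occur when degenerate noise leaves a subspace invariant and destabilizes it, as in the Lorenz system of Coti Zelati and Hairer~\cite{czh}. Forcing all directions destroys such a subspace. Uniqueness in infinite dimension is then usually derived from the contraction of the high modes~\cite{hm}. In our construction, the noise keeps infinitely many modes unstable, although the potential is strongly convex.

The construction works as follows. A finite chain of linear oscillators filters the noise into a nearly periodic signal. This signal drives infinitely many planar oscillators, of rapidly decreasing size, by parametric resonance. Each of them can be excited or at rest, and it can leave the state of rest, up to rare events, only if a certain \emph{smaller} one is excited. Information thus travels from arbitrarily small scales to large ones, and the invariant measure depends on a boundary condition at infinity. Passing a boundary condition from scale to scale is familiar from Bramson and Kalikow~\cite{bk}. Keeping a process away from zero by a positive growth rate is the principle of stochastic persistence~\cite{benaim,czh}.

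\section{Results for a constant Tikhonov regularization parameter}\label{sec:constant}

Throughout this section, we consider~\eqref{eq:shb} on $[0,+\infty)$ and assume
\begin{align}\tag{A}
\begin{cases}
\HH\text{ is an infinite-dimensional separable real Hilbert space;}\\
0<\mu<L\text{ and }\gamma>0;\\
\sigma:\HH\to\HH\text{ is a Hilbert--Schmidt operator.}
\end{cases}
\end{align}
Set
\begin{align*}
m:=\frac{L+\mu}2,\qquad \Delta:=\frac{L-\mu}2,\qquad \gamma_*:=\sqrt L-\sqrt\mu .
\end{align*}
A $\mathcal C^1$ function $\varphi$ belongs to $\FF$ if and only if $\nabla\varphi-m\Id$ is $\Delta$-Lipschitz. In this case, \eqref{eq:shb} has unique strong solutions and defines a Feller process on $\HH\times\HH$. Invariant measures are always probability measures, and $\mathcal W_2$ denotes the quadratic Wasserstein distance.

\begin{thm}\label{thm:unique}
Let $\gamma\geq\gamma_*$ and $\varphi\in\FF$. Then~\eqref{eq:shb} has exactly one invariant measure $\pi$. Every solution with square-integrable initial state satisfies $\mathcal W_2(\mathrm{Law}(X(t),Y(t)),\pi)=\mathcal O(t^{-1/2})$ as $t\to+\infty$.
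\end{thm}

\begin{proof}
We may assume that $\min\varphi=\varphi(0)=0$. Since $X$ has $\mathcal C^1$ paths, It\^o's formula applies to
\begin{align*}
\mathcal V:=\varphi(X)+\tfrac14\|Y\|^2+\tfrac14\|Y+\gamma X\|^2 .
\end{align*}
Its drift is $-\frac\gamma2(\|Y\|^2+\langle\nabla\varphi(X),X\rangle)+\frac12\|\sigma\|_{HS}^2\leq-c\mathcal V+\frac12\|\sigma\|_{HS}^2$ for some $c>0$. Hence second moments are bounded uniformly in time.

Take two solutions $(X,Y)$, $(X',Y')$ with the same noise and square-integrable initial states. Put
\begin{align*}
D:=X-X',\qquad g:=\nabla\varphi(X)-\nabla\varphi(X'),\qquad J:=\Delta^2\|D\|^2-\|g-mD\|^2\geq0,
\end{align*}
so that $\ddot D+\gamma\dot D+g=0$. The form $Q:=\gamma\|\dot D\|^2+\gamma m\|D\|^2+\gamma_*^2\langle D,\dot D\rangle$ is coercive, because $\gamma_*\leq\gamma$ and $\gamma_*^2<2m$. Expanding $\|g-mD\|^2=\|\ddot D+\gamma\dot D+mD\|^2$ gives
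\begin{align}\label{eq:Q}
\dot Q=-J-\|\ddot D+\sqrt{\mu L}\,D\|^2-(\gamma^2-\gamma_*^2)\|\dot D\|^2\leq-J .
\end{align}
This is the classical contraction estimate. For $\gamma=\gamma_*$, it gives no decay by itself, so we use a second energy. Let $\bar X:=\frac12(X+X')$ and
\begin{align*}
\mathcal E:=2\big(\varphi(X)+\varphi(X')-2\varphi(\bar X)\big)+\tfrac14\|\dot D\|^2+\tfrac14\|\dot D+\gamma D\|^2 .
\end{align*}
Then $0\leq\mathcal E\leq CQ$. With $e:=\nabla\varphi(X)+\nabla\varphi(X')-2\nabla\varphi(\bar X)$, we compute
\begin{align*}
\dot{\mathcal E}=-\tfrac\gamma2\big(\|\dot D\|^2+\langle g,D\rangle\big)+\langle e,Y+Y'\rangle .
\end{align*}
The increments of $\nabla\varphi-m\Id$ from $X'$ to $\bar X$ and from $\bar X$ to $X$ have norm at most $\frac\Delta2\|D\|$. Their sum is $g-mD$ and their difference is $\pm e$. The parallelogram law therefore gives $\|e\|^2\leq J$, and so
\begin{align*}
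\dot{\mathcal E}\leq-cQ+\sqrt J\,\|Y+Y'\| .
\end{align*}
By~\eqref{eq:Q}, $Q$ is nonincreasing and $\int_t^{2t}J\leq Q(t)$. Integrate the last inequality over $[t,2t]$, take expectations and use the Cauchy--Schwarz inequality. For $q(t):=t\,\E Q(t)$, this yields
\begin{align*}
q(2t)\leq\frac Ct\,q(t)+C\sqrt{q(t)} .
\end{align*}
Thus $q$ is bounded, that is, $\E(\|D(t)\|^2+\|\dot D(t)\|^2)\leq C/t$. The constant depends on the initial states only through a bound on their second moments.

Applying this to the laws of one solution at times $0$ and $s$ shows that its laws form a Cauchy family for $\mathcal W_2$. The limit $\pi$ is invariant by the Feller property, and the stated rate follows. Since the laws converge to $\pi$ from every initial point, there is no other invariant measure.
\end{proof}

From now on, let $\gamma<\gamma_*$ and $\sigma\neq0$. In an orthonormal eigenbasis $(e_j)$ of $\sigma\sigma^*$, we can write $\sigma W=\sum_js_jW_je_j$ with independent scalar Brownian motions $W_j$ and $0\leq s_j\to0$. The class $\FF$ is invariant under $\varphi\mapsto c^2\varphi(\cdot/c)$, so we may assume that $s_1=1$.

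Put $P(\lambda):=\lambda^2+\gamma\lambda+m$ and $\omega:=\sqrt{m-\gamma^2/2}>0$. Then
\begin{align}\label{eq:P}
|P(iv)|^2=(v^2-\omega^2)^2+\gamma^2m-\tfrac14\gamma^4\quad(v\in\R),\qquad |P(i\omega)|<\Delta .
\end{align}
The inequality holds because $\gamma^2m-\frac14\gamma^4$ increases on $[0,\gamma_*]$ and equals $\Delta^2$ at $\gamma_*$.

Let $\xi$ solve $\ddot\xi+\gamma\dot\xi+m\xi=\dot W_1$. The Markov process $\Xi:=(\xi,\dot\xi)$ has a Gaussian invariant law $\nu$, and $\E_\zeta$ refers to $\Xi(0)=\zeta$. Identify $\R^2$ with $\CC$. For $h,\eta>0$ and $\theta\in\R$, define symmetric operators on $\R^2$ by
\begin{align*}
H_\theta(t)x:=he^{2i(\omega t+\theta)}\bar x+\eta\sin(\xi(t))\,x .
\end{align*}
The first term creates a resonance. The second will prevent solutions from staying in a stable direction. We first study the linear model
\begin{align}\label{eq:model}
d\hat x=\hat y\,dt,\qquad d\hat y=-\big(\gamma\hat y+m\hat x+H_\theta(t)\hat x\big)dt+S\,dB,
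\end{align}
where $S$ is a real $2\times2$ matrix and $B$ is a planar Brownian motion independent of $\xi$.

\begin{lem}\label{lem:growth}
There exist $h,\eta>0$ with $h+\eta<\Delta$, a time $T>1$ and a bounded measurable function $\Gamma$ with $\int\Gamma\,d\nu\geq2$ such that the following holds. For all $\theta$, $\zeta$, $S\neq0$ and $u\in\CC^2$, the solution $\hat u=(\hat x,\hat y)$ of~\eqref{eq:model} with $\hat u(0)=u$ satisfies
\begin{align*}
\E_\zeta\log\frac{|\hat u(T)|+\|S\|}{|u|+\|S\|}\geq\Gamma(\zeta).
\end{align*}
\end{lem}

\begin{proof}
Fix $h$ with $|P(i\omega)|<h<\Delta$, and first let $S=0$. Then $w:=e^{-i(\omega t+\theta)}\hat u$ solves
\begin{align}\label{eq:rot}
\dot w=\big(M_0+\eta\sin(\xi(t))M_1\big)w,
\end{align}
with the real-linear maps
\begin{align*}
M_0(x,y):=(y-i\omega x,\ -mx-h\bar x-\gamma y-i\omega y),\qquad M_1(x,y):=(0,-x).
\end{align*}
Choose $\lambda_0>0$ with $|P(\lambda_0+i\omega)|=h$, and $x\neq0$ with $P(\lambda_0+i\omega)x+h\bar x=0$. Then $(x,(\lambda_0+i\omega)x)$ is an eigenvector of $M_0$ with eigenvalue $\lambda_0$. Take $\lambda\in(0,\lambda_0)$ such that $M_0-\lambda$ has no spectrum on the imaginary axis. Split $w=w_++w_-$ into its unstable and stable parts for $M_0-\lambda$, and set
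\begin{align*}
q(w):=\int_0^\infty\big(|e^{-t(M_0-\lambda)}w_+|^2-|e^{t(M_0-\lambda)}w_-|^2\big)dt .
\end{align*}
Along $\dot w=M_0w$, we have $\dot q=2\lambda q+|w_+|^2+|w_-|^2$. We can therefore fix $\eta\in(0,\Delta-h)$ such that $\dot q\geq2\lambda q$ along~\eqref{eq:rot}. In particular, the cone $\{q>0\}$ is forward invariant.

We claim that every nonzero solution enters this cone almost surely. First, let $V\neq\{0\}$ be a real subspace that is invariant under $M_0$ and $M_1$, and let $V_0:=\{y:(0,y)\in V\}$. The first component of every element of $V$ lies in $V_0$, so $V_0\neq\{0\}$. For $y\in V_0$, applying $M_0$ shows that $(y,-i\omega y)\in V$. Applying it again shows that $-2i\omega y\in V_0$. Hence $V_0=\CC$ and $V=\CC^2$.

Consequently, the points that can be reached from $w(0)\neq0$ by switching between the flows of $M_0$ and $M_0+\eta M_1$ span $\CC^2$. One of them has $w_+\neq0$, and the flow of $M_0$ carries it into the cone. By Lemma~\ref{lem:support}, $\sin\xi$ is $L^1$-close to any given $\{0,1\}$-valued step function on a bounded interval with positive probability. So the probability $\Pi(\zeta,w(0))$ of entering the cone is positive. It is also lower semicontinuous, and thus bounded below for $\zeta$ in a ball and $|w(0)|=1$. By L\'evy's zero-one law, $\Pi(\Xi(j),w(j)/|w(j)|)$ converges almost surely to the indicator of entering the cone. Since $\Xi(j)$ visits the unit ball infinitely often, the claim follows.

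Define
\begin{align*}
\ell_t(\zeta):=\min_{|w(0)|=1}\E_\zeta\log|w(t)| ,
\end{align*}
and note that $\big|\log|w(t)|\big|\leq Ct$ surely. Fix $\zeta$ and $\alpha>0$. For each unit vector $w(0)$, there are $t',c>0$ such that $q(w(t'))>c$ with probability greater than $1-\alpha$. This persists for nearby initial vectors, and on this event $\log|w(t)|\geq\lambda t-\mathcal O(1)$. Covering the unit sphere by finitely many such neighbourhoods and letting $\alpha\to0$, we obtain
\begin{align}\label{eq:ell}
\liminf_{t\to+\infty}\ell_t(\zeta)/t\geq\lambda\quad\text{for every }\zeta .
\end{align}

Now let $S\neq0$, and let $\Phi(T,t)$ be the propagator of the homogeneous part of~\eqref{eq:model}. Given $\xi$, the vector $\hat u(T)$ is Gaussian. For some fixed unit vector $u_0$, its conditional second moment is at least
\begin{align*}
|\Phi(T,0)u|^2+\|S\|^2\int_0^1|\Phi(T,t)u_0|^2dt .
\end{align*}
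Put $\ell'_T(\zeta):=\int_0^1\E_\zeta\ell_{T-t}(\Xi(t))dt$. Lemma~\ref{lem:gauss}, Jensen's inequality and the Markov property give
\begin{align*}
\E_\zeta\log|\hat u(T)|\geq\max\big\{\log|u|+\ell_T(\zeta),\ \log\|S\|+\ell'_T(\zeta)\big\}-C_0 .
\end{align*}
The desired inequality thus holds with $\Gamma:=\min\{\ell_T,\ell'_T\}-C_0-\log2$. By~\eqref{eq:ell} and Fatou's lemma, $\int\Gamma\,d\nu\geq2$ for large $T$.
\end{proof}

We fix $h,\eta,T,\Gamma$ as in this lemma. Next, we imitate the time dependence of $H_\theta$ by a function of the position of finitely many noisy oscillators.

\begin{lem}\label{lem:clock}
Let $0<\tau<\Delta$. One can select $k$ basis vectors, relabelled $e_1,\dots,e_k$ with $e_1$ unchanged, and find
\begin{itemize}
\item a symmetric $k\times k$ matrix $K$ with $\|K-m\Id\|\leq\tau$,
\item a measurable function $\theta:\R^k\to\R$,
\item a map $H\in\mathcal C_c^\infty(\R^k\setminus\{0\})$ whose values are symmetric $2\times2$ matrices of norm at most $h+\eta$,
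\end{itemize}
with the following property. Let $\xi$ be stationary and let $z^0$ be the jointly stationary solution of
\begin{align*}
\ddot z^0+\gamma\dot z^0+Kz^0=(s_j\dot W_j)_{j\leq k} .
\end{align*}
Then $E:=\int_0^T\|H(z^0(t))-H_{\theta(z^0(0))}(t)\|\,dt$ satisfies $\E E\leq\tau$.
\end{lem}

\begin{proof}
Let $\xi_1:=\xi$, and let $\xi_j$ be the stationary solution of $P(\frac d{dt})\xi_j=\xi_{j-1}$. The process $\chi:=\xi_k/\|\xi_k(0)\|_{L^2}$ has unit variance and spectral density proportional to $|P(iv)|^{-2k}$. By~\eqref{eq:P} and Laplace's method, $\ddot\chi+\omega^2\chi\to0$ in $L^2(\PP)$ as $k\to\infty$. We have
\begin{align*}
\frac d{dt}\Big(e^{-i\omega t}\big(\chi-\tfrac i\omega\dot\chi\big)\Big)&=-\tfrac i\omega e^{-i\omega t}(\ddot\chi+\omega^2\chi),\\
\gamma\dot\chi&=\frac{\xi_{k-1}}{\|\xi_k(0)\|_{L^2}}-(m-\omega^2)\chi-(\ddot\chi+\omega^2\chi).
\end{align*}
Hence there is a complex linear combination $p_k$ of $\xi_{k-1}$ and $\xi_k$ whose real part is standard normal and for which $p_k(t)-e^{i\omega t}p_k(0)\to0$ in $L^2(\PP)$, uniformly on $[0,T]$.

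For fixed $k$, let $K$ have the entries $m$ on the diagonal, $-\alpha$ next to the diagonal, and $0$ elsewhere. Suppose for a moment that $s_2=\dots=s_k=0$. Then $\tilde z_j:=\alpha^{1-j}z_j^0$ solves
\begin{align*}
P(\tfrac d{dt})\tilde z_j=\tilde z_{j-1}+\alpha^2\tilde z_{j+1},\qquad\text{where }\tilde z_0:=\dot W_1,\ \tilde z_{k+1}:=0 .
\end{align*}
The stationary solution of a stable linear equation depends continuously on the coefficients, so $\tilde z_j\to\xi_j$ in $L^2(\PP)$ as $\alpha\to0$.

Now take $k$ large, then $\alpha$ small, and then select basis vectors with sufficiently small $s_2,\dots,s_k$. We obtain a linear map $p:\R^k\to\CC$ such that $p(z^0(t))-e^{i\omega t}p(z^0(0))$ and $z_1^0(t)-\xi(t)$ are as small in $L^2(\PP)$ as we wish on $[0,T]$, while the real part of $p(z^0(0))$ has variance at least $\frac12$. Therefore $\E E\leq\tau/2$ holds for
\begin{align*}
\theta:=\arg p,\qquad H(z)x:=he^{2i\theta(z)}\bar x+\eta\sin(z_1)x .
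\end{align*}
Finally, the law of $z^0(0)$ has no atom at $0$. We can thus approximate $H$, in $L^1$ of this law, by maps in $\mathcal C_c^\infty(\R^k\setminus\{0\})$ with the same bound.
\end{proof}

We come to the main result.

\begin{thm}\label{thm:main}
Let $0<\gamma<\gamma_*$ and $\sigma\neq0$. Then there exists $\varphi\in\FF$, with minimizer $0$, for which~\eqref{eq:shb} has a continuum of mutually singular ergodic invariant measures. If $\sigma$ has dense range, each of them has full support in $\HH\times\HH$.
\end{thm}

\begin{proof}
Constants $C$ depend only on $\mu,L,\gamma$. We use a small number $\tau>0$, restricted in Steps 1 and 3 in terms of such constants only. Constants $C'$ may also depend on $\tau$ and on the objects $K,H,\beta$ chosen with it.

\medskip\noindent\emph{Step 1: The function.}
Take $K,H,\theta$ from Lemma~\ref{lem:clock}. We decompose $x\in\HH$ as $x=(z,(x_n)_{n\geq1},x_\perp)$. Here $z\in\R^k$ consists of the coordinates selected in that lemma, each \emph{site} $x_n\in\R^2$ consists of two further coordinates, and $x_\perp$ is the rest. The noise at site $n$ is $S_n\,dB_n$ with a diagonal matrix $S_n$. The coordinates of the sites are selected only at the end of Step 4, and no other choice depends on them.

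Let $\beta:[0,+\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[\Lambda,+\infty)$, with
\begin{align*}
|s\beta'(s)|+|s^2\beta''(s)|\leq\tau .
\end{align*}
For large $\Lambda$, a fixed cutoff function of $\log s/\log\Lambda$ has these properties. Let $a_n:=2^{-n}a$ with a small $a>0$. Let $(b_n)$ be a nonincreasing positive sequence with $\Lambda^2b_n\leq a_{2n}$, to be chosen in Step 3. Define
\begin{align*}
g_n&:=\beta\Big(\frac{|x_n|}{a_n}\Big)-\beta\Big(\frac{|x_n|}{b_n}\Big)\,\beta\Big(\frac{|x_{2n}|}{\Lambda b_n}\Big)\in[0,1],
\qquad \psi_n:=\tfrac12g_n\langle H(z)x_n,x_n\rangle,\\
\varphi(x)&:=\tfrac12\langle Kz,z\rangle+\frac m2\Big(\sum_n|x_n|^2+\|x_\perp\|^2\Big)+\sum_n\psi_n .
\end{align*}
Near $x_n=0$, the resonance at site $n$ is thus switched on and off by site $2n$.

Let $D$ denote differentiation in $(x_n,x_{2n})$. Derivatives of $g_n$ that involve $x_{2n}$ vanish unless $|x_n|\leq\Lambda b_n\leq|x_{2n}|\leq a_{2n}$. Hence $|x_n||Dg_n|+|x_n|^2\|D^2g_n\|\leq C\tau$, and so
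\begin{align*}
\|D^2\psi_n-g_nH(z)\oplus0\|\leq C\tau .
\end{align*}
Since $\psi_n=0$ for $|x_n|\geq\Lambda a_n$, the function $\psi_n$, its gradient and its second derivatives involving $z$ are bounded by $C'a_n$. Each site occurs in at most two terms. For small $\tau$ and then small $a$, the Hessian of every partial sum of $\varphi$ therefore differs from $m\Id$ by at most $h+\eta+C\tau\leq\Delta$. The series $\sum\psi_n$ and $\sum\nabla\psi_n$ converge uniformly, so $\varphi\in\FF$. Clearly $\nabla\varphi(0)=0$.

The same estimates show that the force $F_n:=\nabla_{x_n}\sum_j\psi_j$ satisfies
\begin{align}\label{eq:force}
|F_n-g_nH(z)x_n|\leq C\tau|x_n|,\qquad |F_n|\leq\Delta\min\{|x_n|,\Lambda a_n\}.
\end{align}

\medskip\noindent\emph{Step 2: Boundary conditions.}
Let $I$ be any set of odd positive integers. Call $n$ \emph{active} if its largest odd divisor lies in $I$, and \emph{inactive} otherwise. Thus $n$ and $2n$ are always of the same type. For $N\geq1$, we modify the system as follows.
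\begin{itemize}
\item Delete the terms $\psi_n$ with $n>N$.
\item If $n\leq N<2n$, replace the factor $\beta(|x_{2n}|/(\Lambda b_n))$ by $0$ for active $n$, and by $1$ for inactive $n$.
\item If $n\leq N$ and $S_n=0$, replace $S_n$ by $N^{-1}\bar s_n\Id$, where $\bar s_n\in(0,a_n]$ is fixed in Step 4.
\end{itemize}
All estimates of Step 1 remain valid. As $N\to\infty$, the modified drift converges uniformly to the original one, and the diffusion converges in the Hilbert--Schmidt norm.

Let $U$ solve the modified system. Let $U^0$ be the stationary Gaussian solution of the system with the same noise and without any $\psi_n$. Write $u_n=(x_n,y_n)$ and $u_n^0$ for their components at site $n$. If $U(0)=U^0(0)$, variation of constants shows that $U-U^0$ has no component in the directions $x_\perp$, and that
\begin{align}\label{eq:compact}
|u_n-u_n^0|\leq C'a_n,\qquad |z-z^0|+|\dot z-\dot z^0|\leq C'a
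\end{align}
at all times. So $U-U^0$ stays in a fixed compact set. By the Krylov--Bogolyubov theorem, the Markov process $(U,U^0,\Xi)$ has a stationary version that satisfies~\eqref{eq:compact}. We work with this version in Steps 3 and 4, and denote the law of $U(0)$ by $\pi_{I,N}$.

Fix $\varrho>0$ such that $H(z)=0$ for $|z|\leq2\varrho$. We take $a$ so small that~\eqref{eq:compact} implies
\begin{align}\label{eq:back}
|z-z^0|<\varrho,\qquad\|H(z)-H(z^0)\|\leq\tau .
\end{align}

\medskip\noindent\emph{Step 3: Active sites are excited.}
Let $n\leq N$ be active and put $s:=\|S_n\|>0$. Let $d:=\PP(|x_{2n}|<\Lambda^2b_n)$ if $2n\leq N$, and $d:=0$ otherwise. We claim that
\begin{align}\label{eq:on}
\PP(|x_n|\leq c)\leq\Omega(c/a_n)+C\sqrt d\qquad\text{for all }c\geq s,
\end{align}
where $\Omega(0+)=0$ and the function $\Omega$ does not depend on $n$, $N$, $I$, $(b_j)$ or $(S_j)$.

Let $\hat u$ solve~\eqref{eq:model} with $\theta=\theta(z^0(0))$, $S=S_n$, $B=B_n$ and $\hat u(0)=u_n(0)$. Put
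\begin{align*}
\rho:=\log(|u_n|+s),\qquad\hat\rho:=\log(|\hat u|+s),\qquad B^*:=1+\max_{[0,T]}|B-B(0)| .
\end{align*}
Both drifts are bounded by $C$ times the norm of the respective state. Subtracting the noise and applying Gronwall's lemma forward and backward in time, we get
\begin{align}\label{eq:incr}
|\rho(t)-\rho(0)|\leq\log(CB^*),\qquad|\hat\rho(t)-\rho(0)|\leq\log(CB^*)\qquad(0\leq t\leq T).
\end{align}
The difference $u_n-\hat u$ solves the noiseless equation~\eqref{eq:model} with the source $H_\theta(t)x_n-F_n$. By~\eqref{eq:force}, \eqref{eq:back} and~\eqref{eq:incr},
\begin{align}\label{eq:compare}
|\rho(T)-\hat\rho(T)|\leq C_1(B^*)^2\Big(\tau+E+\int_0^T\mathbf 1_{\{g_n(t)\neq1\}}dt\Big),
\end{align}
where $C_1$ depends only on $\mu,L,\gamma$. Set
\begin{align*}
Z_0:=\Gamma(\Xi(0))-C_1(B^*)^2(\tau+E).
\end{align*}
Since $B^*$ and $E$ are independent, $\E Z_0\geq2-C\tau\geq1$ for small $\tau$. Let $Z_j$ be the shift of $Z_0$ by the time $jT$. The sequence $(Z_j)$ is square-integrable, and it is ergodic, being a stationary functional of Brownian increments. Its law does not depend on $n$, $N$, $I$, $(b_j)$ or $(S_j)$.

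For $R>1$, let $w:\R\to[0,1]$ be equal to $1$ to the left of $\log a_n-2R$, equal to $0$ to the right of $\log a_n-R$, and affine in between. Put $w_j:=w(\rho(jT))$. A primitive $\Psi$ of $w$ is bounded on $[\log s,+\infty)$. Stationarity, Taylor's formula and~\eqref{eq:incr} give
\begin{align*}
0=\E\big(\Psi(\rho(T))-\Psi(\rho(0))\big)\geq\E\big(w_0(\rho(T)-\rho(0))\big)-C/R .
\end{align*}
Conditioning on the state at time $0$ and using Lemma~\ref{lem:growth}, we also have
\begin{align*}
\E\big(w_0(\hat\rho(T)-\rho(0))\big)\geq\E\big(w_0\Gamma(\Xi(0))\big).
\end{align*}
If $w_0>0$ and $CB^*\leq e^R$, then $|x_n|\leq a_n$ on $[0,T]$ by~\eqref{eq:incr}. In that case, $g_n(t)\neq1$ forces $2n\leq N$ and $|x_{2n}(t)|<\Lambda^2b_n$. With~\eqref{eq:compare} and the Cauchy--Schwarz inequality, we conclude that
\begin{align}\label{eq:upper}
\E(w_0Z_0)\leq C/R+C\,\PP(CB^*>e^R)^{1/2}+C\sqrt d .
\end{align}
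On the other hand, $\|w_j-w_0\|_{L^2}\leq Cj/R$ by~\eqref{eq:incr}. For every integer $l\geq1$, stationarity therefore gives
\begin{align}\label{eq:lower}
\E(w_0Z_0)=\frac1l\sum_{j<l}\E(w_jZ_j)\geq\E w_0-\E\Big|\frac1l\sum_{j<l}Z_j-\E Z_0\Big|-\frac{Cl}R .
\end{align}
Take $l=\lceil\sqrt R\,\rceil$. By~\eqref{eq:upper}, \eqref{eq:lower} and the ergodic theorem,
\begin{align}\label{eq:phase}
\PP\big(|u_n|+s\leq a_ne^{-2R}\big)\leq\E w_0\leq o(1)+C\sqrt d\qquad\text{as }R\to+\infty,
\end{align}
with the uniformity claimed for $\Omega$.

It remains to pass from $u_n$ to the position $x_n$. The process $y_n/\sqrt{|u_n|^2+s^2}$ has drift and diffusion coefficients bounded by $C$. Apply It\^o's formula to its scalar product with $x_n/\sqrt{|x_n|^2+c^2}$, which is bounded and stationary. This yields
\begin{align*}
\E\frac{c^2|y_n|^2}{(|x_n|^2+c^2)^{3/2}\sqrt{|u_n|^2+s^2}}\leq C .
\end{align*}
Hence $\PP(|x_n|\leq c,\ |y_n|\geq c')\leq Cc/c'$ whenever $s\leq c\leq c'$. For small $c/a_n$, take $c':=\sqrt{ca_n}$ and use~\eqref{eq:phase} with $a_ne^{-2R}=3c'$. This proves~\eqref{eq:on}.

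Now choose numbers $p_n\in(0,2^{-n}]$ with $C\sqrt{p_{2n}}\leq p_n/2$, where $C$ is the constant in~\eqref{eq:on}. Choose a nonincreasing sequence $c_n\in(0,a_n]$ with $\Omega(c_n/a_n)\leq p_n/2$, and set $b_n:=c_{2n}/\Lambda^2<c_n$. Provided that $\|S_n\|\leq c_n$ for all $n$, downward induction in~\eqref{eq:on} gives
\begin{align}\label{eq:active}
\pi_{I,N}(|x_n|\leq c_n)\leq p_n\leq2^{-n}\qquad\text{for all active }n\leq N .
\end{align}

\medskip\noindent\emph{Step 4: Inactive sites are at rest.}
For inactive $n\leq N$, put $r_n:=\PP(\max_{[0,1]}|x_n|\geq b_n)$. For $n>N$, put $r_n:=0$. Let $n\leq N$ be inactive. By~\eqref{eq:back} and the definition of $g_n$, the force $F_n$ vanishes in each of the following situations:
\begin{enumerate}[(i)]
\item $|z^0|\leq\varrho$;
\item $|x_n|<b_n$ and, if $2n\leq N$, also $|x_{2n}|<b_{2n}$.
\end{enumerate}
While $F_n=0$, the difference $u_n-u_n^0$ solves the equation of a free damped oscillator. By~\eqref{eq:compact}, there is a time $T_n$ such that $|u_n-u_n^0|<b_n/2$ whenever $F_n$ has vanished for the preceding $T_n$ units of time.

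Let $R_n$ be an integer. Suppose that (i) holds on some subinterval of $[0,R_n]$ of length $T_n$. Suppose also that, on $[0,R_n+1]$, we have $|x_n^0|<b_n/2$ and, if $2n\leq N$, $|x_{2n}|<b_{2n}$. Then (ii) holds at the end of the subinterval. It cannot fail afterwards, up to time $R_n+1$: at the first failure, $F_n$ would have vanished for at least $T_n$ units of time, which gives $|x_n|<b_n$. By stationarity,
\begin{align}\label{eq:off}
\begin{split}
r_n\leq{}&\PP\big(\text{(i) holds on no subinterval of $[0,R_n]$ of length $T_n$}\big)\\
&+\PP\Big(\max_{[0,R_n+1]}|x_n^0|\geq b_n/2\Big)+(R_n+1)r_{2n}.
\end{split}
\end{align}
The process $z^0$ is centred Gaussian, so $\PP(\max_{[0,T_n]}|z^0|\leq\varrho)>0$. As it is also ergodic, the first term tends to $0$ when $R_n\to\infty$. For fixed $R_n$, the second term tends to $0$ with $\|S_n\|$.

For $n=1,2,\dots$, we can therefore make the following choices, independently of $I$ and $N$. Take $p'_n\in(0,2^{-n}]$, subject to $(R_{n/2}+1)p'_n\leq p'_{n/2}/3$ if $n$ is even. Take $R_n$ such that the first term in~\eqref{eq:off} is at most $p'_n/3$. Take $\bar s_n\in(0,c_n]$ such that the second term is at most $p'_n/3$ whenever $\|S_n\|\leq\bar s_n$.

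Since $s_j\to0$, we can now select distinct basis vectors for the sites in such a way that $\|S_n\|\leq\bar s_n$ for all $n$. This completes the definition of $\varphi$. Downward induction in~\eqref{eq:off} gives
\begin{align}\label{eq:inactive}
\pi_{I,N}(|x_n|\geq b_n)\leq p'_n\leq2^{-n}\qquad\text{for all inactive }n\leq N .
\end{align}

\medskip\noindent\emph{Step 5: Passing to the limit.}
The Gaussian laws of $U^0(0)$ converge as $N\to\infty$. By~\eqref{eq:compact}, the family $(\pi_{I,N})_N$ is thus tight. Let $\pi_I$ be a weak limit point. By Gronwall's lemma, the transition operators of the modified systems, applied to a bounded Lipschitz function, converge uniformly to those of~\eqref{eq:shb}. Hence $\pi_I$ is invariant for~\eqref{eq:shb}, with the same function $\varphi$ for every $I$.

By~\eqref{eq:active}, \eqref{eq:inactive} and the portmanteau theorem, $\pi_I(|x_n|<c_n)\leq2^{-n}$ for active $n$, and $\pi_I(|x_n|>b_n)\leq2^{-n}$ for inactive $n$. Since $b_n<c_n$, the Borel--Cantelli lemma shows that $\pi_I$ is carried by
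\begin{align*}
\mathcal M_I:=\big\{(x,y):\text{ for all large }n,\ |x_n|\geq c_n\text{ if and only if }n\text{ is active}\big\}.
\end{align*}
These sets are pairwise disjoint. By ergodic decomposition, each of them carries an ergodic invariant measure, and there is a continuum of sets $I$.

If $\sigma$ has dense range, all transition probabilities at time $1$ have full support by Lemma~\ref{lem:support}. The same is then true of every invariant measure.
\end{proof}

\begin{cor}
Let $\delta,L>0$, and consider~\eqref{eq:trigs} with constant $\varepsilon>0$ and constant $\sigma_X\neq0$. It has a unique invariant measure for every convex $f$ with $L$-Lipschitz gradient and $\argmin f\neq\emptyset$ if and only if $\delta(\delta+2)\varepsilon\geq L$.
\end{cor}

\begin{proof}
Apply the two theorems to $\varphi=f+\frac\varepsilon2\|\cdot\|^2\in\mathcal F_{\varepsilon,L+\varepsilon}$ and $\gamma=\delta\sqrt\varepsilon$. In the case of Theorem~\ref{thm:main}, we have $\nabla f(0)=0$, so $\argmin f\neq\emptyset$.
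\end{proof}

\begin{rmk}
The assumption $\sigma\neq0$ cannot be dropped, since without noise all solutions converge to the minimizer. The function in Theorem~\ref{thm:main} is quadratic near its minimizer, but we do not claim that it is twice Fr\'echet differentiable everywhere. We do not know whether the theorem remains true for functions with a Lipschitz continuous Hessian.
\end{rmk}

\section{A vanishing choice for the regularization parameter}\label{sec:vanishing}

We now take $\varepsilon(t)=t^{-r}$ with $0<r<2$, and write $\gamma(t):=\delta t^{-r/2}$. With decaying noise, the natural question is whether the limit of $X(t)$ can depend on the initial state. In contrast to Theorem~\ref{thm:main}, the diffusion is now part of the construction. The mechanism is a mean-field symmetry breaking, like the one known for nonconvex potentials~\cite{dawson}.

\begin{thm}\label{thm:vanishing}
Let $\dim\HH=\infty$, $\delta>0$, $0<r<2$ and $0<q<r/2$. There exist a unit vector $e$, a convex function $f$ with $1$-Lipschitz gradient and $\argmin f=[-3e,3e]$, and a deterministic diffusion with $\|\sigma_X(t)\|_{HS}^2=\mathcal O(t^{-r/2-q})$, such that the following holds. For every $\alpha>0$ and all sufficiently large $t_0$, there are two deterministic states at time $t_0$ whose solutions $X^+,X^-$ of~\eqref{eq:trigs} satisfy
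\begin{align*}
\PP\big(X^+(t)\to e\text{ and }X^-(t)\to-e\text{ strongly as }t\to+\infty\big)\geq1-\alpha .
\end{align*}
If $r>1$ and $q>1-r/2$, the diffusion is square-integrable.
\end{thm}

\begin{proof}
Write the elements of $\HH$ as $(w,y)\in\R\times\ell^2(\R^2)$, and let $e:=(1,0)$. Matrices of size $2\times2$ act on each component $y_i$. Put
\begin{align*}
G(y):=\sum_iy_iy_i^\top,\qquad p:=\frac rq>2,\qquad v_\pm:=\frac{(2,\pm1)}{\sqrt5},\qquad K_\pm:=\Id+v_\pm v_\pm^\top .
\end{align*}
On $\{|w|\leq3,\ \|y\|\leq\varrho\}$, define
\begin{align*}
F_\pm(w,y):=\tfrac12\langle K_\pm y,y\rangle+\tfrac12\|y\|^{2p}(w\mp2)^2,
\end{align*}
and let $F_\pm:=+\infty$ elsewhere. The second derivative in a direction $(a,b)$ is at least
\begin{align*}
\|b\|^2+\|y\|^{2p}a^2-20p\|y\|^{2p-1}|a|\|b\| ,
\end{align*}
so $F_\pm$ are convex for small $\varrho$. Let $f$ be the Moreau envelope, with parameter $1$, of $F:=\max\{F_+,F_-\}$. It is convex, its gradient $\Id-\mathrm{prox}_F$ is $1$-Lipschitz, and $\argmin f=[-3e,3e]$.

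Put $R:=(\Id+K_+)^{-1}$ and $K:=\Id-R$. We claim that, as $y\to0$ in the region where $|w|\leq2$ and $G_{12}(Ry)\geq\|y\|^2/200$,
\begin{align}\label{eq:grad}
\nabla_yf=Ky+\mathcal O(\|y\|^{2p-1}),\qquad\partial_wf=\|Ry\|^{2p}(w-2)+o(\|y\|^{2p}).
\end{align}
Let $(w',y'):=\mathrm{prox}_{F_+}(w,y)$. The proximal map is nonexpansive and fixes $(w,0)$, so $(w',y')$ lies within $\|y\|$ of $(w,0)$, in the interior of the domain. The optimality conditions give
\begin{align*}
y'=Ry+\mathcal O(\|y\|^{2p-1}),\qquad w-w'=\|y'\|^{2p}(w'-2).
\end{align*}
At this point, $F_+-F_-=\frac45G_{12}(y')-4w'\|y'\|^{2p}\geq0$. Thus $(w',y')=\mathrm{prox}_F(w,y)$, and~\eqref{eq:grad} follows.

Let $\vartheta(t):=\frac{30}7t^{-q}$. At time $t\geq1$, let the noise act independently on the first coordinate of each $y_i$ with $i\leq\lceil t^2\rceil$, with variance $2\gamma(t)\vartheta(t)/\lceil t^2\rceil$ per unit time, and on nothing else. Then $\|\sigma_X\|_{HS}^2=2\gamma\vartheta$. Changing the sign of $w$ and of all second coordinates preserves both $f$ and the noise. It is therefore enough to construct $X^+$.

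Let $y^0$ solve $\ddot y^0+\gamma(t)\dot y^0+Ky^0=\sigma_X\dot W$, starting from rest at $0$ at time $1$. The matrix $K$ has the eigenvalues $\frac23$ and $\frac12$, with eigenvectors $v_+$ and $v':=(-1,2)/\sqrt5$. By Lemma~\ref{lem:linear}(ii),
\begin{align*}
\frac{G(y^0(t))}{\vartheta(t)}\to\Sigma:=\tfrac65v_+v_+^\top+\tfrac25v'v'^\top\quad\text{a.s.}
\end{align*}
One computes
\begin{align}\label{eq:numbers}
\trace\Sigma=\tfrac85,\qquad(R\Sigma R)_{12}=\tfrac1{75}>\tfrac1{200}\trace\Sigma,\qquad\trace(R\Sigma R)=\tfrac7{30}.
\end{align}
Fix a small $\tau>0$. For large $t_0$, the event $\sup_{t\geq t_0}\|G(y^0)/\vartheta-\Sigma\|\leq\tau$ has probability greater than $1-\alpha$. We argue on this event. Start~\eqref{eq:trigs} at $t_0$ from $(w,\dot w)=(1,0)$ and $(y,\dot y)=(y^0,\dot y^0)(t_0)$. Let $t_1$ be the first time at which $|w-1|=1$ or $\|y-y^0\|=\tau\sqrt\vartheta$.

By~\eqref{eq:numbers}, the expansions~\eqref{eq:grad} apply on $[t_0,t_1)$. Since $\vartheta^{p-1}=\mathcal O(t^{q-r})$, the difference $y-y^0$ solves the linear equation with a source of size $\mathcal O(t^{q-r}\sqrt\vartheta)$. Lemma~\ref{lem:linear}(i) gives
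\begin{align}\label{eq:close}
\|y(t)-y^0(t)\|\leq Ct^{q-r/2}\sqrt{\vartheta(t)},
\end{align}
and $q-r/2<0$. By~\eqref{eq:grad} and the last identity in~\eqref{eq:numbers}, the function $v:=w-1$ solves
\begin{align*}
\ddot v+\delta\sqrt\varepsilon\,\dot v+2\varepsilon v=\varepsilon\,k(t),\qquad|k|\leq C\tau,
\end{align*}
if $t_0$ is large. In the time variable $\int\sqrt\varepsilon\,dt$, which tends to $+\infty$, this reads
\begin{align*}
v''+\big(\delta-\tfrac r2t^{r/2-1}\big)v'+2v=k .
\end{align*}
For large $t_0$, this equation is uniformly exponentially stable, so $|v|\leq C\tau<1$. Together with~\eqref{eq:close}, this shows that $t_1=+\infty$. Then $G(y)/\vartheta\to\Sigma$, hence $k\to0$ and $v\to0$. Since also $y\to0$, we obtain $X(t)\to e$.

The random initial state is independent of the noise after $t_0$. By Fubini's theorem, one of its values is a deterministic state with the required property.
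\end{proof}

\begin{rmk}
The minimizer of least norm in Theorem~\ref{thm:vanishing} is $0$. There is no conflict with~\cite{schindler}, since the diffusion decays only polynomially. We do not claim that the exponent $r/2+q$ is optimal.
\end{rmk}

\appendix
\section{Appendix}

We use the following standard facts about a Feller process on a separable Hilbert space, see~\cite{dpz}. If the time averages of its laws are tight, every weak limit point is invariant (Krylov--Bogolyubov). Every invariant measure is a mixture of ergodic ones. We also use that a centred Gaussian measure on a separable Banach space charges every ball around $0$.

\begin{lem}\label{lem:support}
Consider~\eqref{eq:shb} in a separable Hilbert space of any dimension, with Lipschitz $\nabla\varphi$ and with $\sigma$ of dense range. Let $x$ be a $\mathcal C^2$ path on $[0,t]$ with $(x(0),\dot x(0))=(X(0),Y(0))$. Then $X$ lies in any given $\mathcal C^1$-neighbourhood of $x$ with positive probability.
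\end{lem}

\begin{proof}
By Gronwall's lemma, the solution depends continuously on the path $\sigma W$ in the uniform norm. The path $x$ corresponds to the forcing $s\mapsto\dot x(s)-\dot x(0)+\int_0^s(\gamma\dot x+\nabla\varphi(x))$. The support of $\sigma W$ is the closure of its Cameron--Martin space. For $\sigma$ of dense range, it contains every continuous path that starts at $0$.
\end{proof}

\begin{lem}\label{lem:gauss}
There is a constant $C_0$ such that every Gaussian vector $G$ in $\R^4$, centred or not, satisfies $\E\log|G|\geq\frac12\log\E|G|^2-C_0$.
\end{lem}

\begin{proof}
Pass to the coordinate with the largest second moment and normalize it. It is then $a+bZ$, with $Z$ standard normal and $a^2+b^2=1$. On $[-\frac14,\frac14]$, its law has a density bounded by an absolute constant, as one sees by separating the cases $|b|\geq\frac12$ and $|b|<\frac12$. Hence $\E\log|a+bZ|$ is bounded below.
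\end{proof}

\begin{lem}\label{lem:linear}
Let $\gamma(t)$, $\vartheta(t)$, $\sigma_X$ and $G$ be as in Section~\ref{sec:vanishing}. Let $K$ be a positive definite $2\times2$ matrix with eigenvalues $\lambda_1\neq\lambda_2$ and orthonormal eigenvectors $v_1,v_2$, whose first coordinates are $\kappa_1,\kappa_2$.
\begin{enumerate}[(i)]
\item Let $b\geq0$ and $t_0\geq1$. If $\ddot y+\gamma(t)\dot y+Ky=g$, $y(t_0)=\dot y(t_0)=0$ and $\|g(t)\|\leq\gamma(t)t^{-b}$, then $\|y(t)\|\leq Ct^{-b}$, with $C$ independent of $t_0$.
\item If $\ddot y+\gamma(t)\dot y+Ky=\sigma_X\dot W$ and $y(1)=\dot y(1)=0$, then $G(y(t))/\vartheta(t)\to\sum_j\kappa_j^2\lambda_j^{-1}v_jv_j^\top$ almost surely.
\end{enumerate}
\end{lem}

\begin{proof}
Along the homogeneous equation, $\|\dot y\|^2+\langle Ky,y\rangle+\gamma\langle y,\dot y\rangle$ has the derivative
\begin{align*}
-\gamma\big(\|\dot y\|^2+\langle Ky,y\rangle\big)+(\dot\gamma-\gamma^2)\langle y,\dot y\rangle .
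\end{align*}
Hence the propagator from $s$ to $t$ has norm at most $C\exp(-c\int_s^t\gamma)$. Splitting the integral at $t/2$ and using $r<2$, we find
\begin{align}\label{eq:duhamel}
\int_1^t\exp\Big(-c\int_s^t\gamma\Big)\gamma(s)s^{-b}ds\leq Ct^{-b}.
\end{align}
This proves (i).

In (ii), the pairs $(y_i,\dot y_i)$ are independent centred Gaussian processes. Let $\mathcal P(t)$ be the sum of their covariance matrices. It solves the covariance equation of a single pair whose noise has variance $2\gamma\vartheta$. For frozen $\gamma$ and $\vartheta=1$, this equation has a stationary solution $\mathcal P_\gamma$. In the eigenbasis of $K$, its position, mixed and velocity entries are
\begin{align*}
c_{jl}=\frac{4\gamma^2\kappa_j\kappa_l}{(\lambda_j-\lambda_l)^2+2\gamma^2(\lambda_j+\lambda_l)},\qquad
\frac{\lambda_j-\lambda_l}{2\gamma}\,c_{jl},\qquad\frac{\lambda_j+\lambda_l}2\,c_{jl}.
\end{align*}
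They extend smoothly to $\gamma=0$. Therefore $\vartheta(t)\mathcal P_{\gamma(t)}$ solves the equation of $\mathcal P$ up to an error $\mathcal O(\vartheta/t)$. By~\eqref{eq:duhamel}, $\mathcal P(t)/\vartheta(t)\to\mathcal P_0$. This gives the asserted limit for $\E G(y)/\vartheta$.

Again by~\eqref{eq:duhamel}, each pair has second moment at most $C\vartheta(t)/t^2$. By independence, $\tilde G:=(G(y)-\E G(y))/\vartheta$ satisfies $\E(\|\tilde G\|^2+\|\frac d{dt}\tilde G\|^2)\leq C/t^2$. So $\tilde G\in H^1(1,+\infty)$ almost surely, and thus $\tilde G(t)\to0$.
\end{proof}

\end{document}
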